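# A turning condition for second order differential inclusions with viability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inward pointing condition of state-constrained control cannot hold for a second order differential inclusion with a constraint on the position. We find its replacement for autonomous, locally Lipschitz, fully actuated inclusions: a slower motion must be able to turn at least as sharply as a faster one. For a class that includes inclusions x″ ∈ f(x,x′) + U(x) which are analytic in the velocity and controllable at rest, this condition is equivalent to each of two properties. The first is that viable arcs can be approximated by strictly viable ones, for all Lipschitz position constraints and all strictly star-shaped compact velocity constraints. The second is that the corresponding constrained Hamilton–Jacobi equations have unique lower semicontinuous solutions. Under a quantitative form of the condition we prove linear distance estimates, normal Euler–Lagrange conditions and first order convergence of discrete approximations for the Mayer problem. With a free endpoint and an interior initial position, the last two conclusions hold from rest and for almost every feasible initial speed, without convexity.

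**Key words:** Second order differential inclusions, viability constraints, Mayer problem, discrete approximation, normality, Hamilton–Jacobi equation

## 1. Introduction

Much of the theory of state-constrained control rests on the possibility of moving a trajectory into the interior of the constraint set by a small correction. This is usually obtained from the inward pointing condition of Soner [23] or from its time reversal. These conditions give distance estimates and relaxation theorems [6, 17], uniqueness for Hamilton–Jacobi equations [18, 23], and convergence of the Euler scheme [4].

For an inclusion x″ ∈ F(x,x′) with x ∈ M they fail at every boundary state with tangential velocity, because the acceleration does not enter the first derivative of the constraint. Second order tangency conditions [3, 13] concern the existence of viable arcs and do not address their approximation. Çiçek and Mahmudov [9] study the Mayer problem with constraints on both position and velocity. They set the cost multiplier equal to one, pass formally to the limit in a discrete approximation, and prove that the resulting conditions are sufficient in the convex case. This leaves open whether the discrete problems converge and whether the normalization is legitimate.

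Several substitutes for inward pointing are known. Lie bracket conditions are used in [12], and unbounded accelerations are treated in [1]. One can also inflate the discrete constraints [21] or characterize the value function through auxiliary problems [8]. Infimum gaps are related to abnormal extremals in [19]. To our knowledge, no criterion on F has been available that decides these questions for bounded accelerations in general domains.

We give such a criterion, which we call the turning condition. It does not refer to the boundary of M. Theorem 5.1 shows that it is necessary for all locally Lipschitz, fully actuated inclusions, and sufficient for the regular ones of Definition 2.2. The natural second order inward pointing condition turns out to be neither necessary nor sufficient (Examples 5.4 and 5.5). We do not treat underactuated or time-dependent systems, and all distances are measured in C¹.

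Several ideas are borrowed. Slowing a motion to free part of the actuator range goes back to Hollerbach [20] and is used, with a prescribed safety margin, in [15]. The reduction to a scalar inclusion along a fixed path comes from [7, 22], and disconnected sets of admissible speeds were observed in [22]. Deducing calmness from monotonicity of a value function is a device of Clarke [10].

Section 2 contains the definitions and the quoted results. In Section 3 we construct strictly viable arcs under the turning condition, and a domain in which this is impossible when the condition fails. Section 4 gives estimates for the discrete-approximation problem of [9]. The main results and examples are in Section 5.

Let n ≥ 2 and let B be the closed unit ball. Throughout, F: ℝ²ⁿ ⇉ ℝⁿ is locally Lipschitz with compact values and is *fully actuated*, that is, G(x,v) = co F(x,v) always has nonempty interior. For a locally Lipschitz φ and a closed set Q we consider the problem

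$$\text{minimize }\ \varphi(x(b),x'(b)), \tag{1.1}$$
$$x''(t)\in F(x(t),x'(t))\quad\text{a.e. }t\in[a,b], \tag{1.2}$$
$$x(t)\in M,\quad x'(t)\in N,\quad t\in[a,b], \tag{1.3}$$
$$x(a)=\alpha_0\in M,\quad x'(a)=\beta_0\in N,\quad (x(b),x'(b))\in Q. \tag{1.4}$$

## 2. Preliminaries

Fix a speed bound 0 < R ≤ ∞. A pair (M,N) is *admissible* if the following two conditions hold.

- M is closed, and near each boundary point it is the epigraph of a Lipschitz function in suitable orthonormal coordinates.
- N is a nonempty compact subset of {|v| < R}, and for some r > 0 we have (1−ε)N + εrB ⊂ N for all ε ∈ [0,1].

The last inclusion holds for every convex neighborhood of the origin.

An *arc* is a solution of (1.2). A *relaxed arc* is a solution with G in place of F. Its state is z = (x,x′). It is *viable* if z(t) ∈ M×N for all t, and *strictly viable* if z(t) ∈ int(M×N) for all t. We write d_A for the distance to A and put

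$$\operatorname{viol}(x)=\max_t d_{M\times N}(z(t)).$$

The Hamiltonian is H_F(x,v,p) = max{⟨p,w⟩ : w ∈ F(x,v)}. Positive constants c and C may change from line to line.

A relaxed arc y has *margin* ρ if

$$y+\rho B\subset M,\qquad y'+\rho B\subset N,\qquad y''+\rho B\subset G(y,y')\quad\text{a.e.}$$

Comparing support functions gives, for ρ ≤ 1 and states in a bounded set,

$$y\text{ has margin }\rho,\quad \|h\|_{W^{2,\infty}}\le c\rho\quad\Longrightarrow\quad y+h\text{ has margin }\rho/2. \tag{2.1}$$

For orthonormal vectors e and p, let

$$\kappa(s)=\kappa(s;x,e,p)=s^{-2}H_F(x,se,p).$$

This is the largest curvature in the direction p that is available at position x with velocity se.

**Definition 2.1** *F satisfies the **turning condition** if every function κ(·;x,e,p) is nonincreasing on (0,R).*

*F satisfies **condition (T)** if for every compact Z ⊂ ℝⁿ×{|v| < R} there are L, ε₀ > 0 and a nondecreasing function ω, with 0 < ω(ε) ≤ ε, such that*

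$$H_F(x,(1-\varepsilon)v,p)-(1-\varepsilon)^2H_F(x,v,p)\ \ge\ \omega(\varepsilon)-L\varepsilon|\langle p,v\rangle| \tag{2.2}$$

*for (x,v) ∈ Z, |p| = 1 and 0 < ε ≤ ε₀. If ω can always be taken linear, F satisfies **condition (T₁)**.*

For p ⊥ v ≠ 0, inequality (2.2) says that κ decreases strictly. For v = 0 it gives 0 ∈ int G(x,0).

**Definition 2.2** *F is **regular** if*

1. *0 ∈ int G(x,0) for all x;*
2. *the functions κ(·;x,e,p) are real analytic on (0,R);*
3. *for (x,v,v′) in any bounded set, the function p ↦ H_F(x,v,p) − H_F(x,v′,p) is Lipschitz with constant C|v−v′|.*

Conditions 2 and 3 hold if F(x,v) = f(x,v) + U(x) with f analytic in v. They also hold if H_F is analytic for p ≠ 0.

Put Φ(x,v) = {v}×F(x,v). We use the theorems of Filippov and Ważewski in the following form [2, 24].

**Proposition 2.3** *On bounded time intervals and bounded sets of states the following hold.*

*(i) Let ρ be small, let ẑ be absolutely continuous with dist(ẑ′,Φ(ẑ)) ≤ ρ a.e., and let |z₀ − ẑ(a)| ≤ ρ. Then there is an arc with z(a) = z₀ and |z−ẑ| + |z′−ẑ′| ≤ Cρ a.e. The same holds for G, and backward in time.*

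*(ii) Every relaxed arc is a C¹ limit of arcs with the same initial state.*

*(iii) Every sequence of relaxed arcs has a subsequence converging in C¹ to a relaxed arc.*

**Proposition 2.4** (Bárány and Grinberg [5]) *If A₁, A₂, … are subsets of the unit ball of ℝⁿ and 0 ∈ co A_k for all k, then there are a_k ∈ A_k with |a₁+…+a_k| ≤ 2n for all k.*

Next, consider the Hamilton–Jacobi equation

$$W_t+\langle W_x,v\rangle-H_F(x,v,-W_v)=0,\qquad t<b, \tag{2.3}$$

with continuous terminal data φ. A *solution on M×N* is a lower semicontinuous function W: (−∞,b]×ℝ²ⁿ → ℝ∪{+∞} with the following properties.

- W(t,z) = +∞ for z ∉ M×N, and W(b,·) = φ on M×N.
- For t < b, the left side of (2.3) is nonpositive at every proximal subgradient of W, and is zero when z ∈ int(M×N).
- For z ∈ int(M×N), the lower limit of W(t,z′) as t ↑ b and z′ → z equals φ(z).

The weak and strong monotonicity theorems ([11, Section 4.6], [16]) give the following description.

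**Proposition 2.5** *A lower semicontinuous W with the first property is a solution if and only if*

*(S1) whenever W(t,z) < ∞, some relaxed arc on [t,b] starting at z satisfies W(s,z(s)) ≤ W(t,z) for all s;*

*(S2) W is nondecreasing along every strictly viable relaxed arc.*

Finally, let K*_A(z) be the dual of the Clarke tangent cone to A, that is, the negative of the Clarke normal cone. Let ∂ be the Clarke gradient. The locally adjoint mapping is

$$F^*(x^*;(x,v,w))=\{(q_1,q_2):(q_1,q_2,-x^*)\in K^*_{\operatorname{gph}F}(x,v,w)\}.$$

**Proposition 2.6** *Let g be locally Lipschitz. Suppose that a viable arc x̃ minimizes g(z(b)) + C viol(x) among the C¹-close arcs with the same initial state. Then there are functions x\*, y\* of bounded variation, integrable functions q₁, q₂ and finite vector measures μ\*, ξ\* such that*

$$dy^*=q_1\,dt+d\mu^*,\qquad dx^*=(y^*-q_2)\,dt-d\xi^*, \tag{2.4}$$
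$$(q_1,q_2)\in F^*(x^*;(\tilde x,\tilde x',\tilde x'')),\qquad \langle x^*,\tilde x''\rangle=H_F(\tilde x,\tilde x',x^*)\quad\text{a.e.}, \tag{2.5}$$
$$\frac{d\mu^*}{d|\mu^*|}\in K_M^*(\tilde x),\qquad \frac{d\xi^*}{d|\xi^*|}\in K_N^*(\tilde x'), \tag{2.6}$$

*and (y\*(b), −x\*(b)) ∈ ∂g(z̃(b)).*

This is [24, Theorem 10.3.1], applied with an additional free constant state σ, the constraint d_{M×N}(z) ≤ σ and the cost g(z(b)) + Cσ. Transversality in σ shows that the constraint multiplier has mass Cλ, where λ is the cost multiplier. If λ were zero, Gronwall's inequality would make all multipliers vanish. We may therefore take λ = 1.

## 3. Conditions for approximation by strictly viable arcs

We first show how (T) and (T₁) are verified. A *C¹ control system* is a mapping F(x,v) = f(x,v,U), where U is a compact metric space and f, f_x, f_v are continuous.

**Lemma 3.1** *(a) A regular F that satisfies the turning condition satisfies (T).*

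*(b) A C¹ control system satisfies (T₁) if*

$$\langle p,\ 2f(x,v,u)-f_v(x,v,u)v\rangle>0 \tag{3.1}$$

*whenever |v| < R, |p| = 1, p ⊥ v and u maximizes ⟨p,f(x,v,·)⟩.*

**Proof** Fix Z and denote the left side of (2.2) by D(p).

(a) Each κ is analytic, nonincreasing, and tends to +∞ as s ↓ 0. Hence it is strictly decreasing.

Since 0 ∈ int G(x,0), there is r₁ > 0 such that for |v| ≤ r₁ and |p| = 1,

$$D(p)\ge(2\varepsilon-\varepsilon^2)H_F(x,v,p)-C\varepsilon|v|\ge c\varepsilon .$$

Let m(ε) be the minimum of D(p) over (x,v) ∈ Z with |v| ≥ r₁ and unit vectors p ⊥ v. This function is continuous and positive on (0,1/2]. Put

$$\omega(\varepsilon)=\min\Big\{\varepsilon,\ c\varepsilon,\ \min_{[\varepsilon,1/2]}m\Big\}.$$

The function D is positively homogeneous and, by regularity, Cε-Lipschitz. Suppose |v| ≥ r₁ and e = v/|v|. Comparing a unit vector p with its projection on e^⊥ gives

$$D(p)\ge\omega(\varepsilon)(1-|\langle p,e\rangle|)-C\varepsilon|\langle p,e\rangle|.$$

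Thus (2.2) holds with L = (C+1)/r₁.

(b) The set of (x,v,p,u) with (x,v) ∈ Z, |p| = 1 and u maximizing is compact. For large L, the left side of (3.1) plus L|⟨p,v⟩| is therefore at least 2c > 0 on this set. Uniformly on the same set,

$$D(p)\ge\langle p,f(x,(1-\varepsilon)v,u)-(1-\varepsilon)^2f(x,v,u)\rangle=\varepsilon\langle p,2f-f_vv\rangle+o(\varepsilon).$$

This gives (2.2) with ω(ε) = cε. □

**Lemma 3.2** *Let (M,N) be admissible, and let X ⊂ ℝⁿ and X₀ ⊂ int M be compact. There are c > 0 and a smooth field ζ, vanishing near X₀, such that*

$$x+\sigma\zeta(x)+c\sigma B\subset M\qquad\text{if }x\in X,\quad 0<\sigma\le c,\quad d_M(x)\le c\sigma .$$

**Proof** Cover M∩(X+B) by finitely many open balls O_j, with vectors e_j, such that

$$y+\sigma(e_j+2cB)\subset M\qquad\text{for }y\in M\cap O_j,\quad 0\le\sigma\le c.$$

At a boundary point we take the vertical direction of the epigraph and a ball away from X₀. At an interior point we take e_j = 0. Let χ_j be a smooth partition of unity near M∩(X+B), with compact supports in the O_j. Put ζ = Σχ_je_j.

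Let x̄ ∈ M be nearest to x. Every point of x + σζ(x) + cσB has the form

$$\bar x+\sum_j\sigma\chi_j(x)(e_j+h),\qquad |h|\le2c .$$

Add the terms one at a time. For small σ, all intermediate points lie in every O_j with χ_j(x) > 0. Hence they all remain in M. □

**Theorem 3.3** *Assume (T) and let (M,N) be admissible. Fix a bounded set of initial positions, a bound T for b−a, and a compact set X₀ ⊂ int M. There are C > 0 and a nondecreasing function ρ, with 0 < ρ(ε) ≤ ε and linear under (T₁), such that the following holds for all small ε > 0.*

*For every relaxed arc x on [a,b] with viol(x) ≤ ρ(ε), there is a relaxed arc y on an interval [a,b′] with margin ρ(ε) and*

$$b\le b'\le b+C\varepsilon,\qquad \|y-x\|_{C^1[a,b]}\le C\varepsilon .$$

*If x(a) ∈ X₀, the initial state of y is (x(a),(1−ε)x′(a)). If x(b) ∈ X₀, its final state is (x(b),λx′(b)) with 1−Cε ≤ λ ≤ 1.*

**Proof** The states of all arcs with small violation lie in a compact product Z of balls centered at the origin, contained in {|v| < R}. On Z the sets G(x,v) lie in a ball C₀B, and each contains a ball of a fixed radius r₀.

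*Step 1: slack in the acceleration.* Let w ∈ G(x,v) and λ = 1−η with 0 < η ≤ ε₀. Inequality (2.2) compares support functions and gives

$$\lambda^2w+\omega(\eta)B\subset G(x,\lambda v)+[-L\eta,L\eta]\,v .$$

Take g₀ with g₀ + r₀B ⊂ G(x,λv), and let m = ω(η)/(2C₀). Then

$$\lambda^2w+m(\lambda^2w-g_0)=g-\beta'v$$

for some g ∈ G(x,λv) and |β′| ≤ Lη. With β = β′/(1+m) this reads λ²w + βv = (g+mg₀)/(1+m). By convexity,

$$|\beta|\le L\eta,\qquad \lambda^2w+\beta v+c_1\omega(\eta)B\subset G(x,\lambda v) \tag{3.2}$$

for a constant c₁ > 0.

*Step 2: a slower motion along the same path.* Put Λ = exp(2LT+1) and ω̄ = ω(ε/Λ). Take ε so small that Λε ≤ min{ε₀,1/2}. For ε/Λ ≤ 1−λ ≤ Λε define

$$\mathcal B(t,\lambda)=\{\beta:\ |\beta|\le L(1-\lambda),\ \ \lambda^2x''(t)+\beta x'(t)+c_1\bar\omega B\subset G(x(t),\lambda x'(t))\}.$$

By (3.2) these are nonempty compact intervals for almost every t. They depend measurably on t and upper semicontinuously on λ. By the existence theorem for such inclusions [14, Section 5], the problem

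$$\lambda'\in\lambda^{-1}\mathcal B(t,\lambda),\qquad \lambda(a)=1-\varepsilon$$

has a local solution. Since |λ′| ≤ 2L(1−λ), the solution stays strictly inside the prescribed range and extends to [a,b].

Let τ(t) = a + ∫ₐᵗ ds/λ(s), let b′ = τ(b), and define ŷ by ŷ(τ(t)) = x(t). Then

$$\hat y'(\tau(t))=\lambda x',\qquad \hat y''(\tau(t))=\lambda^2x''+\lambda\lambda'x' .$$

Consequently ŷ″ + c₁ω̄B ⊂ G(ŷ,ŷ′). By the hypothesis on N, the ball of radius rε/Λ − viol(x) about ŷ′ lies in N. Also 0 ≤ τ(t)−t ≤ Cε, and x′, x″ are bounded. Hence ŷ is Cε-close to x in C¹[a,b].

*Step 3: displacement into the interior.* Put y = ŷ + σζ(ŷ), with ζ from Lemma 3.2 and σ = c₂ω̄. The added term has W^{2,∞} norm at most Cσ. If c₂ is small, it uses at most half of the slack in the acceleration and in the velocity.

Now put ρ(ε) = c₃ω̄, where c₃ is small compared with c₂. Lemma 3.2 gives y + ρ(ε)B ⊂ M, so y has margin ρ(ε). The assertions about the end states hold because ζ vanishes near X₀. □

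**Corollary 3.4** *Assume (T₁), and fix an admissible pair, an interval [a,b] and a compact set X₀ ⊂ int M.*

*(a) There are s₀, C > 0 with the following property for all small ρ > 0. Let x be a relaxed arc with x(a) ∈ X₀, |x′(a)| ≤ s₀ and viol(x) ≤ ρ. Then within C¹ distance Cρ of x there are a relaxed arc with margin ρ and a strictly viable arc, both with the initial state of x.*

*(b) For x ∈ int M and |e| = 1, the speeds s ≥ 0 for which a viable relaxed arc starts at (x,se) form an interval [0,s̄(x,e)]. The function s̄ is positive and locally Lipschitz.*

**Proof** (a) Apply Theorem 3.3 with ρ(ε) = 2ρ, and add the function ε(t−a)x′(a). If s₀ is small, (2.1) leaves margin ρ. Proposition 2.3(ii) then gives the strictly viable arc.

(b) The set of speeds is compact by Proposition 2.3(iii). It contains all small speeds, because the arc at rest has a positive margin. Suppose that a viable relaxed arc starts at (x,v). Adding affine functions to the arc of Theorem 3.3, we obtain one from every state within cε of (x,(1−ε)v). Iteration gives the interval property. It also follows that s̄(x′,e′) ≥ (1−Cd)s̄(x,e) when d = |x−x′| + |e−e′| is small. This proves the Lipschitz property. □

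We turn to the converse. If a sharp turn is possible only at high speed, we tighten a slalom until it can just be passed.

**Theorem 3.5** *Suppose that κ(s₁;x₀,e,p) < κ(s₂;x₀,e,p) for some 0 < s₁ < s₂ < R. Then there are an admissible pair, with ∂M smooth and N convex, and a viable relaxed arc x̄ on an interval [a,b], with the following property. No strictly viable relaxed arc on an interval [t,b] has (t,z(t)) in a certain neighborhood of (a,z̄(a)).*

*If n = 2, then M is the complement of six disjoint discs of a common radius r₂. If also 0 ∈ int G(x₀,0), the second order inward pointing condition*

$$|v|^2/r_2+H_F(x,v,\mathbf n(x))>0\qquad(x\in\partial M,\ v\in N,\ v\perp\mathbf n(x)) \tag{3.3}$$

*holds, where* **n** *is the unit normal pointing into M.*

**Proof** Translate x₀ to the origin and write x = x₁e + x_⊥ with x_⊥ ⊥ e.

*Step 1: the constraints.* Fix s₃ ∈ (s₂,R). Choose w₀ ∈ int G(0,s₃e) outside ℝe, and a vector ν ⊥ w₀ with ⟨ν,e⟩ > 0. Then ⟨ν,·⟩ takes both signs on G(0,s₃e). Let N ⊂ {|v| < R} be a compact convex neighborhood of the origin whose boundary passes through s₃e, is smooth near that point, and has outer normal ν there. A ball cut by a half-space will do.

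Choose w₂ ∈ F(0,s₂e) maximizing ⟨p,·⟩. Choose γ, Θ > 0 with

$$5\gamma<\kappa(s_2)-\kappa(s_1),\qquad \kappa(s_2)+\Theta-5\gamma>\max\{\kappa(s):s_1\le s\le\max_N|v|\}.$$

For 0 ≤ θ ≤ Θ put k_θ = (w₂)_⊥/s₂² + θp, so that ⟨p,k_θ⟩ = κ(s₂) + θ.

Let ℓ > 0 be small. All constants below are independent of ℓ and θ. For j = 1,2,3 put c_j = ½(jℓ)²k_θ and

$$O_j=\Big\{x:\ (x_1-j\ell)^2+\big(|x_\perp-c_j|-\gamma\ell^2-\ell/3\big)^2<\ell^2/9\Big\}.$$

These are smooth solid rings with disjoint closures. In the plane each consists of two discs. Let M_θ be the complement of their union.

Call {x₁ = jℓ, |x_⊥−c_j| ≤ γℓ²} the *j-th gate*. A point of M_θ with x₁ = jℓ and |x_⊥−c_j| < 2ℓ/3 belongs to this gate.

A *θ-passage* is a relaxed arc, viable in M_θ×N, along which x₁ increases from ℓ/2 to 7ℓ/2, which meets all three gates, and which has x₁′ = s ≥ s₁ at the second gate.

*Step 2: a passage must be fast.* Velocities and accelerations are bounded. Thus x₁′ = s + O(ℓ) along a passage, and it lasts a time O(ℓ). Write it as a graph x_⊥ = g(x₁). Then

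$$g''=(x_\perp''-g'x_1'')/(x_1')^2$$

is bounded. Since g = O(ℓ²) at the gates, we get g′ = O(ℓ). Hence x′ = se + O(ℓ) and ⟨p,g″⟩ ≤ κ(s) + O(ℓ). On the other hand,

$$\ell^{-2}\langle p,\ g(3\ell)-2g(2\ell)+g(\ell)\rangle\ge\kappa(s_2)+\theta-4\gamma .$$

The left side is an average of ⟨p,g″⟩. For small ℓ we conclude that κ(s) ≥ κ(s₂) + θ − 5γ. By the choice of γ and Θ and the continuity of κ, every θ-passage therefore satisfies

$$\theta<\Theta,\qquad s\ge s_1+c . \tag{3.4}$$

*Step 3: a 0-passage exists.* By Proposition 2.3(i) there is an arc from (0,s₂e) with x″ = w₂ + O(ℓ) until x₁ = 4ℓ. Its velocity stays in N, and its graph satisfies g(x₁) = ½x₁²k₀ + O(ℓ³). With d = x₁ − jℓ,

$$|g(x_1)-c_j|\le C\ell|d|+C\ell^3\le\frac{3d^2}{2\ell}+C'\ell^3 .$$

Points of O_j satisfy |x_⊥−c_j| > γℓ² + 3d²/(2ℓ). For small ℓ the arc therefore avoids the rings and meets the gates.

*Step 4: the critical slalom.* By Proposition 2.3(iii), the set of θ for which a passage exists is closed. Let θ̄ be its maximum, and put M = M_θ̄. By (3.4), θ̄ < Θ. No θ̄-passage is strictly viable, since it would remain a passage for slightly larger θ.

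Take a θ̄-passage and continue it in both directions until x₁ = 0 and x₁ = 4ℓ. The added pieces take time O(ℓ) and meet no ring. Their velocities can reach ∂N only near s₃e. There we use accelerations with ⟨ν,x″⟩ ≤ −c for the forward continuation and ⟨ν,x″⟩ ≥ c for the backward one, as Proposition 2.3(i) permits. We obtain a viable relaxed arc x̄ on an interval [a,b].

Let x be any viable relaxed arc on [t,b] with |t−a| + |z(t)−z̄(a)| < ℓ². Its position stays within O(ℓ²) of x̄, and its velocity within O(ℓ) of x̄′. It therefore crosses each hyperplane x₁ = jℓ within O(ℓ²) of c_j, and hence in the gate. By (3.4) for x̄, it has x₁′ ≥ s₁ at the second gate. Thus x contains a θ̄-passage and is not strictly viable.

Finally, let n = 2 and 0 ∈ int G(0,0). For small |v| the second term of (3.3) is positive. For the remaining v ∈ N the first term dominates once r₂ = ℓ/3 is small. □

## 4. Estimates for the discrete-approximation problem

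Let (M,N) be admissible, let δ divide b−a, and put Δx(t) = (x(t+δ)−x(t))/δ. Following [9], let V_δ be the value of the problem

$$\begin{aligned}
&\text{minimize }\ \varphi(x(b-\delta),\Delta x(b-\delta)),\\
&\Delta^2x(t)\in F(x(t),\Delta x(t)),\quad x(t)\in M,\quad \Delta x(t)\in N,\qquad t=a,\dots,b-2\delta,\\
&x(a)=\alpha_0,\quad \Delta x(a)=\beta_0,\quad (x(b-\delta),\Delta x(b-\delta))\in Q .
\end{aligned}\tag{4.1}$$

We compare it with three infima of φ(z(b)) over relaxed arcs starting at (α₀,β₀):

- V is taken over viable relaxed arcs with z(b) ∈ Q;
- V⁻(ρ) is taken over those with viol(x) + d_Q(z(b)) ≤ ρ;
- V⁺(ρ) is taken over those with margin ρ and z(b) ∈ Q.

Clearly V⁻(ρ) ≤ V ≤ V⁺(ρ).

**Lemma 4.1** *Suppose that Q = ℝ²ⁿ or that F has convex values. For small δ,*

$$V^-(C\delta)-C\delta\le V_\delta\le V^+(C\delta)+C\delta .$$

**Proof** Write t_k = a + kδ and z_k = (x(t_k),Δx(t_k)). The discrete inclusion is z_{k+1} ∈ z_k + δΦ(z_k). Extend a feasible sequence by one step and interpolate linearly. The interpolant is bounded because N is bounded, and its defect is O(δ). Proposition 2.3(i) gives the lower bound.

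For the upper bound, let y be a competitor for V⁺(ρ), with state z(·).

Suppose first that Q = ℝ²ⁿ. The vector Δy′(t_k) is within Cδ of some g_k ∈ G(z(t_k)). Proposition 2.4 gives f_k ∈ F(z(t_k)) with |Σ_{j≤k}(f_j−g_j)| ≤ C for all k. Starting from z₀ = z(a), choose at each step the acceleration in F(z_k) nearest to f_k. The errors E_k = |z_k − z(t_k)| satisfy

$$E_k\le C\delta+C\delta\sum_{j<k}E_j .$$

Hence E_k ≤ Cδ, and the sequence is feasible if ρ ≥ Cδ.

Suppose next that F = G. Add to y a cubic polynomial h such that the samples x of y+h satisfy

$$x(a)=\alpha_0,\qquad \Delta x(a)=\beta_0,\qquad (x(b-\delta),\Delta x(b-\delta))=z(b).$$

These conditions on h tend to Hermite interpolation conditions as δ → 0, and their data are O(δ). Thus ‖h‖_{C²} ≤ Cδ. The vector Δ²x(t) is an average of y″+h″ over [t,t+2δ]. By convexity and the margin of y, the sequence is feasible if ρ ≥ Cδ.

In both cases the cost changes by at most Cδ. □

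We consider two families of problems, both with α₀ ∈ int M.

**(I)** Q = ℝ²ⁿ and β₀ = se, where e is a fixed unit vector. The parameter is the initial speed s ≥ 0.

**(II)** β₀ = 0, F has convex values, and Q is a compact subset of (int M)×ℝⁿ such that (x,v) ∈ Q implies (x,λv) ∈ Q for 0 ≤ λ ≤ 1. The parameter is the horizon b > a.

Family (II) includes motion from rest to rest. A parameter is *feasible* if V < ∞.

**Theorem 4.2** *Assume (T). In each family, V⁺(ρ) − V⁻(ρ) → 0 as ρ ↓ 0 for all but countably many feasible parameters. Under (T₁), this difference is O(ρ) for almost all feasible parameters. In family (I), the first assertion holds at s = 0, and the second holds for all sufficiently small s ≥ 0.*

**Proof** In family (I), Theorem 3.3 gives, uniformly in s,

$$V^+(\rho(\varepsilon);(1-\varepsilon)s)\le V^-(\rho(\varepsilon);s)+C\varepsilon . \tag{4.2}$$

In particular V((1−ε)s) ≤ V(s) + Cε. Hence the feasible speeds form an interval, and V(s) + C log s is nondecreasing for s > 0. At an interior point of the interval, two applications of (4.2) give

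$$V((1-\varepsilon)s)-C\varepsilon\le V^-(\rho(\varepsilon);s)\le V^+(\rho(\varepsilon);s)\le V(s/(1-\varepsilon))+C\varepsilon .$$

A monotone function is continuous outside a countable set and differentiable almost everywhere. This proves both assertions. The case s = 0 follows directly from (4.2), and the case of small s from Corollary 3.4(a).

In family (II) the arc at rest at α₀ has a positive margin. Waiting there shows that V(b) is nonincreasing. Choose X₀ to contain α₀ and a neighborhood of the projection of Q.

Let x be a competitor for V⁻(cρ(ε);b), with c small. The arc y of Theorem 3.3 starts at (α₀,0). By the hypothesis on Q, it ends within cρ(ε) of Q. Add a cubic polynomial with zero initial value and derivative so that it ends in Q. By (2.1), the margin is still ρ(ε)/2. Then insert an initial rest so that the final time is exactly b + C₁ε, with C₁ fixed. We obtain, locally uniformly in b,

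$$V^+(c\rho(\varepsilon);b+C_1\varepsilon)\le V^-(c\rho(\varepsilon);b)+C\varepsilon .$$

Both V⁻(cρ(ε);b) and V⁺(cρ(ε);b) therefore lie between V(b+C₁ε) − Cε and V(b−C₁ε) + Cε. We conclude by monotonicity as before. □

## 5. Main results

**Theorem 5.1** *Let F be regular. The following are equivalent.*

*(a) F satisfies the turning condition.*

*(b) For every admissible pair, every viable relaxed arc is a C¹ limit of strictly viable arcs.*

*(c) For every admissible pair and all continuous terminal data, equation (2.3) has exactly one solution on M×N.*

*In that case the solution is the relaxed value function. If the arc in (b) starts at (α₀,β₀) with α₀ ∈ int M, the approximating arcs can be chosen to start at (α₀,(1−ε)β₀), where ε ↓ 0.*

*Without regularity, the implications (T) ⇒ (b) ⇒ (c) ⇒ (a) remain valid.*

**Proof** For regular F, Lemma 3.1(a) shows that (a) implies (T). Theorem 3.3 and Proposition 2.3(ii) show that (T) implies (b), with the stated initial states.

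*(b) ⇒ (c).* Let V(t,z) be the minimum of φ(z(b)) over viable relaxed arcs on [t,b] starting at z. By compactness it is lower semicontinuous and is attained when finite. Dynamic programming gives (S1) and (S2), so V is a solution.

Let W be any solution. The arc in (S1) is viable, so W ≥ V. Conversely, let t < b and V(t,z) < ∞. Approximate an optimal relaxed arc by strictly viable arcs with states z_k. By lower semicontinuity and (S2),

$$W(t,z)\le\liminf_kW(t,z_k(t))\le\lim_k\varphi(z_k(b))=V(t,z).$$

*(c) ⇒ (a).* Suppose that (a) fails. Take M, N and x̄ from Theorem 3.5, and let φ = 0. Let S be the set of points (t,z), t ≤ b, from which there is a strictly viable relaxed arc on [t,b]. Define W = 0 on the closure of S and W = +∞ elsewhere.

This function is lower semicontinuous. It has the required terminal values, since M×N is the closure of its interior. By Proposition 2.3(iii), every point of the closure of S is the start of a relaxed arc whose graph stays in that closure. This is (S1).

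To prove (S2), let z(·) be strictly viable on [t,s], and suppose that points (s_k,z_k) ∈ S tend to (s,z(s)). Apply Proposition 2.3(i) backward and shift time. We obtain strictly viable relaxed arcs on [t+s_k−s, s_k] that end at z_k and whose initial states tend to z(t). By concatenation their initial points lie in S. Hence W(t,z(t)) = 0.

Thus W is a solution. By Theorem 3.5, W(a,z̄(a)) = +∞, whereas V(a,z̄(a)) = 0. So (c) fails. □

The next theorem answers the two questions about the formal limit in [9] for the families of Section 4.

**Theorem 5.2** *Let (M,N) be admissible, and consider family (I) or (II).*

*(a) Assume (T). For all but countably many feasible parameters, the following four numbers coincide: the infimum in (1.1)–(1.4), the same infimum over strictly viable arcs, the relaxed value V, and the limit of V_δ as δ → 0.*

*(b) Assume (T₁). For almost all feasible parameters,*

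$$|V_\delta-V|=O(\delta),$$

*and every optimal arc x̃ satisfies the Euler–Lagrange conditions (2.4)–(2.6) with the normal transversality condition*

$$(y^*(b),-x^*(b))\in\partial\varphi(\tilde x(b),\tilde x'(b))-K_Q^*(\tilde x(b),\tilde x'(b)). \tag{5.1}$$

*In family (I), assertion (a) always holds for β₀ = 0, and assertion (b) holds for all sufficiently small |β₀|.*

**Proof** The first three numbers in (a) lie between V and V⁺(ρ) for every ρ > 0. In family (I) this uses Proposition 2.3(ii). Theorem 4.2 and Lemma 4.1 now give (a) and the error estimate in (b).

For the parameters in (b), Theorem 4.2 gives V⁻(ρ) ≥ V − Cρ for small ρ, and an optimal arc x̃ has cost V. Therefore x̃ minimizes

$$\varphi(z(b))+Cd_Q(z(b))+C\operatorname{viol}(x)$$

among nearby arcs with the same initial state. Apply Proposition 2.6 with g = φ + Cd_Q, and use ∂g ⊂ ∂φ − K\*_Q. □

With v\* = y\* − x\*′, conditions (2.4)–(2.6) and (5.1) take the form of those in [9, Theorem 5.1], except that the multipliers of the viability constraints are measures.

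Exceptional parameters do occur. Take F = B in the plane, M = {x₁ ≤ 1/2}, N = 2B, α₀ = 0, β₀ = (1,0) and b−a ≥ 1. A viable arc exists, but every viable arc touches ∂M at time a+1.

For general C¹ control systems the criterion is exact up to an arbitrarily small force.

**Corollary 5.3** *If a fully actuated C¹ control system satisfies (3.1), then assertions (b) and (c) of Theorem 5.1 hold, as do the conclusions of Corollary 3.4 and Theorem 5.2. If (3.1) fails at one point, there are arbitrarily small constant vectors w for which F+w violates both (b) and (c) of Theorem 5.1.*

**Proof** The first statement follows from Lemma 3.1(b).

Suppose that (3.1) fails at (x,v,p,u). Replace f by f − ηp with η > 0. The maximizers do not change, and the left side of (3.1) becomes negative.

If v ≠ 0, put e = v/|v|. The function s⁻²⟨p,f(x,se,u)⟩ has a positive derivative at s = |v|. It lies below κ and touches κ at that point. Hence κ is not nonincreasing.

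If v = 0, then H_F(x,0,p) < 0. For any unit vector e ⊥ p we have κ(s) → −∞ as s ↓ 0, with the same conclusion.

Theorem 5.1 completes the proof. □

**Example 5.4** Consider a mechanical system with C¹ coefficients,

$$x''=A(x)^{-1}(u-g(x))-\Gamma(x)[x',x']-d(x,x')\,x',\qquad u\in U,$$

where A is invertible, Γ is quadratic in the velocity, d is scalar and U ⊂ ℝⁿ is compact. For p ⊥ v, the left side of (3.1) equals 2⟨p,A⁻¹(u−g)⟩. Thus (3.1) holds whenever g(x) ∈ int co U, that is, whenever the actuators hold the static load with some reserve.

The results then apply in every Lipschitz domain and with any speed limit. This includes F = B in the unit disc with N = 2B, where the second order inward pointing condition fails at tangential speeds of at least one.

**Example 5.5** Identify the plane with ℂ and consider motion under a Coriolis force,

$$x''\in ix'+B,\qquad |x'|\le r .$$

Here κ(s) = (1±s)/s², so the turning condition holds exactly up to speed 2. If r < 2, Corollary 5.3 applies with R = 2 in every Lipschitz domain.

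If r > 2, the proof of Theorem 3.5 applies with s₁ = 2, s₃ = r, ν = e and N = rB. It produces the complement of six discs, on whose boundary (3.3) holds. The inward pointing condition for N holds as well, since the speed can always be reduced at unit rate.

The critical arc can even be reached from rest. For suitable c ∈ ℂ and ψ ∈ ℝ, the arc

$$x(t)=c+(1-it)\exp(i(t+\psi)),\qquad 0\le t\le|\bar x'(a)|,$$

has speed t and ends at z̄(a). Since |x(t)−c|² = 1+t², it comes within O(ℓ) of the discs only during a final time interval of length O(ℓ). On that interval x₁ ≤ 0, so the arc avoids the discs.

Following it by x̄ gives a viable motion from rest that is not a C¹ limit of strictly viable motions, although both inward pointing conditions hold.
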